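# The Optimal Bias of One Step of Search Tree Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a single step of the SearchTreeSampler algorithm of Ermon, Gomes and Selman. The step draws $k$ uniformly random nodes from a level of a search tree, each having between $1$ and $M$ descendants, and one of these descendants must be selected. Their analysis bounds the ratio of any two selection probabilities by $1+(M-1)/k$. We determine how far the excess over $1$, which we call the bias, can be reduced by an arbitrary selection rule. For draws without replacement from a level of unknown size, the best worst-case ratio is exactly $(M+\sqrt{M^2+4k(k-1)})/(2k)$, so the bias can at most be halved. For independent draws, or a level of known size, every rule has worst-case bias at least $e^{-\gamma k}/16$, for an explicit $\gamma=\gamma(M)$. When $k\ge 40M$, we construct a rule that matches this bound up to a factor polynomial in $k/M$. The optimal exponent changes form at $M=9$ and is asymptotic to $8/M$, eight times that of rejection sampling and independent Metropolis–Hastings.

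## 1 Introduction

A complete constraint solver can decide whether a partial assignment extends to a solution. SearchTreeSampler [1] uses this ability to move a small population of partial assignments down the search tree. Each step takes $k$ members of the population and lists their extendable descendants $\ell$ levels below. Every member has at most $M=2^\ell$ such descendants, and the solver guarantees at least one.

The main theorem of [1] concerns one such step. If the $k$ ancestors are uniform, then a uniform choice among their descendants has bias at most $(M-1)/k$. This bound is tight for that choice. However, the same solver calls could be followed by any other selection rule. It is therefore natural to ask how much of the bias is forced by the budget of $k$ ancestors.

In this paper, we answer this question. In the setting of [1], the ancestors are drawn without replacement and the size of the level is unknown. We find the exact optimum for this setting, and it is at least $(M-1)/(2k)$ (Theorem 1). The guarantee of [1] is thus within a factor of two of the best possible.

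The answer is very different if the ancestors are independent, or if the size of the level is known. Rejection sampling then has bias of order $(1-1/M)^k$ for large $k$, and recent work shows that this rate is optimal when only an upper bound on the density ratio is available [7, 8]. Here we also have a lower bound, because every ancestor has a descendant. We show that this changes the optimal rate to $e^{-\gamma k}$, where

$$\gamma=\inf_{v>u}\frac{u\ln\cosh v}{v-u},\qquad u=\ln\frac{\sqrt M+1}{\sqrt M-1}. \tag{1}$$

The lower bound holds for every $k$, even in total variation distance (Theorem 2). The upper bound holds for $k\ge40M$ and loses a factor polynomial in $k/M$ (Theorem 3). For $M\le9$ we have $\gamma=u$, the rate of best polynomial approximation to a rational function. For $M>9$ that rate would require negative selection probabilities, and $\gamma$ is strictly smaller. For $M=2$, the value used in the experiments of [1], we determine the optimal bias up to a constant factor for all $k\ge3$ (Theorem 4).

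## 2 Problem Definition

Fix an integer $M\ge2$. Following [1], we picture ancestors as urns and their descendants as balls.

**Definition 1.** *An* instance *consists of a level $i$, a nonempty set $S_i\subseteq\{0,1\}^i$ of $N$ urns, and a nonempty set $D(a)\subseteq\{1,\dots,M\}$ for each $a\in S_i$. A* ball *is a pair $(a,b)$ with $b\in D(a)$. We write $w(a)=|D(a)|$ and $Z=\sum_a w(a)$.*

When $M=2^\ell$, every instance occurs in the search tree of a CNF formula on $i+\ell$ variables, since every set of assignments is the solution set of some CNF formula. We call an urn *light* if $D(a)=\{1\}$ and *heavy* if $D(a)=\{1,\dots,M\}$.

**Definition 2.** *A* rule *is a randomized procedure that receives $k$ urns and their contents, and always returns a ball from one of them. Let $P(s)$ be the probability that it returns the ball $s$. Its* bias *on the instance is*

$$\max_{s,s'}\frac{P(s)}{P(s')}-1,$$

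*and its* worst-case bias *is the supremum over all instances at all levels.*

A rule may depend on $k$, $M$ and the names of the drawn urns, and its computation is unrestricted. It has no other access to the instance, except that it may be told $N$ where we say so. A bias of $\beta$ implies $P(s)\ge1/((1+\beta)Z)$ for all $s$. Hence the total variation distance from uniform is at most $\beta$.

The urns are drawn uniformly, in one of three ways:

- **Unknown size.** The draws are without replacement, $N\ge k$, and the rule is not told $N$. This is the setting of Theorem 1 of [1].
- **Known size.** The draws are without replacement, $N\ge k$, and the rule is told $N$.
- **Independent draws.** The draws are with replacement. Our lower bound allows the rule to know $N$, and our upper bounds do not use $N$.

Independent draws can be simulated when the size is known. After using $r$ distinct urns, we repeat a uniformly chosen one of them with probability $r/N$, and otherwise take the next unused urn. Upper bounds for independent draws therefore also hold for known size.

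## 3 Background on Resampling

We now review the selection methods and the analytic tools closest to ours.

### 3.1 Importance Resampling

A uniform choice among the listed descendants selects each drawn urn with probability proportional to its size. This is a form of sampling-importance resampling [2], whose bias is of order $1/k$. For independent draws, Skare, Bølviken and Holden [3] reduce the error to order $1/k^2$ by modifying the weights, and Cardoso et al. [4] reduce bias by iterating the resampling. The rule in Section 4 also modifies the weights. Our lower bound shows that no method can improve the order $1/k$ in the unknown size setting.

### 3.2 Rejection Sampling and Metropolis–Hastings

Block and Polyanskiy [6] study the selection of one of $k$ independent proposals under divergence constraints. If the ratio of target to proposal density is at most $M$, rejection sampling and independent Metropolis–Hastings [5] achieve total variation error $(1-1/M)^k$. Shin, Pang and Jun [7] and Kurennoy, Yarullin and Reid [8] show that this is the minimax error over that class. Their lower bounds rest on the event that all the proposals miss the bulk of the target. Weights in a known interval $[1,M]$ form a smaller class, for which we obtain a faster rate and need a different lower bound.

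### 3.3 Bernoulli Factories and Polynomial Approximation

On light and heavy urns, a rule turns tosses of a coin of unknown bias into a toss of another coin. The exact version of this task is the Bernoulli factory problem [9]. Its connection with Bernstein polynomials is developed in [10, 11, 12], where the main quantity is the tail of the number of tosses. We use the same polynomial description for the error after a fixed number of tosses.

Our construction borrows the residual polynomial of Chebyshev acceleration [13]. Bernstein coefficients of Chebyshev polynomials were bounded by Vinayak et al. [14], whose estimate for degree $d$ in the basis of degree $n$ is $(n+1)e^{d^2/n}$. We need a sharper exponent, and obtain it from Cauchy's estimate. The use of Hadamard's three-circles and three-lines theorems to trade approximation error against coefficient size comes from work on population recovery [15, 16].

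## 4 Levels of Unknown Size

### 4.1 A Reweighted Rule

Let

$$R=R(k,M)=\frac{M+\sqrt{M^2+4k(k-1)}}{2k},$$

the positive root of $kR^2=MR+k-1$. Since the square root is at least $2k-1$, we have $R-1\ge(M-1)/(2k)$. Define $c(w)$ for $1\le w\le M$ by

$$\frac1{c(w)}=1-\Big(1-\frac1R\Big)\frac{w-1}{M-1}.$$

Thus $c$ increases from $1$ to $R$. The *reweighted rule* gives weight $c(w(a))$ to every ball of each drawn urn $a$, and selects a ball with probability proportional to its weight.

### 4.2 Analysis

**Theorem 1.** *Let $k\ge2$. In the unknown size setting, the smallest worst-case bias of any rule is exactly $R(k,M)-1$, and the reweighted rule attains it. Moreover, for every $N_0\ge k$, every rule has worst-case bias at least $R(N_0,M)-1$ on instances with $N\ge N_0$.*

*Proof.* We first analyze the reweighted rule. Balls in the same urn are equally likely, so let $s,s'$ lie in distinct urns $a,a'$ of sizes $w\ge w'$. Exchanging $a$ and $a'$ is a bijection from the $k$-sets containing $a$ to those containing $a'$. We compare the probability of $s$ given a set with the probability of $s'$ given its image.

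If the set contains both urns, the ratio is $c(w)/c(w')\in[1,R]$. Otherwise, let $B\ge k-1$ be the total weight of the other drawn urns. The ratio is then

$$\frac{c(w)}{c(w')}\cdot\frac{w'c(w')+B}{w\,c(w)+B}.$$

This is nondecreasing in $B$ and at most $R$. At $B=k-1$ it equals $L(w')/L(w)$, where $L(w)=w+(k-1)/c(w)$. The function $L$ is affine, with $L(1)=k$ and $L(M)=M+(k-1)/R=kR$. So the ratio is at least $1/R$. Summing over the sets gives $1/R\le P(s)/P(s')\le R$.

For the lower bound, suppose a rule has bias at most $r-1$ whenever $N\ge N_0$. On an instance with one heavy urn and $N-1$ light urns, the probability $\pi$ of selecting from the heavy urn must satisfy

$$\frac{M}{M+r(N-1)}\le\pi\le\frac{rM}{rM+N-1}. \tag{2}$$

Fix a level $i$ with $K=2^i\ge N_0$. Give the rule a uniform $k$-tuple of distinct names from $\{0,1\}^i$, with one uniformly chosen position heavy and the others light. Let $\alpha$ be the probability that it selects from the heavy urn.

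Now let $S_i$ be a uniform $N$-subset of $\{0,1\}^i$, with one uniformly chosen urn heavy and the others light. The heavy urn is drawn with probability $k/N$. Given this event, the input has the distribution just described, whatever the value of $N$. So the average of $\pi$ is $k\alpha/N$. Averaging the left side of (2) at $N=K$ and the right side at $N=N_0$ gives

$$\frac{KM}{M+r(K-1)}\le k\alpha\le\frac{N_0\,rM}{rM+N_0-1}.$$

Letting $i\to\infty$ in the two outer terms yields $N_0r^2\ge Mr+N_0-1$, that is, $r\ge R(N_0,M)$. The case $N_0=k$ matches the upper bound. □

For example, with $M=2$ and $k=100$, the guarantee of [1] is $1\%$ and the optimum is about $0.504\%$. The proof shows that a rare heavy urn needs different treatment on small and on large levels, which the rule cannot tell apart. The next two sections find the limit that remains once this obstacle is removed.

## 5 A Lower Bound for Independent Draws

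### 5.1 Notation

With $u$ and $\gamma$ as in (1), put $\rho=e^{-u}$ and $\theta=\gamma/u$. Note that $\cosh u=(M+1)/(M-1)$. We write

$$q=1-p,\qquad \mu=1+(M-1)p,\qquad f=\frac{Mp}{\mu},\qquad \kappa=1-\frac1M .$$

If a fraction $p$ of the urns are heavy and the rest are light, then $f(p)$ is the fraction of balls that lie in heavy urns.

Every polynomial $A$ of degree at most $k$ has a unique expression

$$A(p)=\sum_{j=0}^k\alpha_j\binom kj p^jq^{k-j}.$$

The $\alpha_j$ are its *Bernstein coefficients* of degree $k$. We call $A$ *admissible* if they all lie in $[0,1]$.

We will use the substitution $p=-(1-\zeta)^2/(4\zeta)$. It maps $0<|\zeta|\le1$ onto the complex plane and the unit circle onto $[0,1]$. Since $q=(1+\zeta)^2/(4\zeta)$, for $|\zeta|=e^{-v}$ we have

$$1-2p=\frac{\zeta+\zeta^{-1}}2,\qquad |p|+|q|=\cosh v,\qquad \mu=\frac{(M-1)(\zeta-\rho)(1-\rho\zeta)}{4\rho\zeta}. \tag{3}$$

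### 5.2 Analysis

**Theorem 2.** *Let $k\ge1$. Suppose that a rule, in any of the three settings, is within total variation distance $\varepsilon$ of uniform on every instance. Then*

$$\varepsilon\ge\frac1{16}e^{-\gamma k}\ge\frac1{16}e^{-8k/M}.$$

*If $M\le9$, then $\varepsilon\ge\rho^k/4$. The same bounds hold for the worst-case bias.*

*Proof.* We first extract a polynomial from the rule. Take $S_i=\{0,1\}^i$, so that $N=2^i$. Make each urn heavy with probability $p$ and light otherwise, independently.

Let $\alpha_j^{(i)}$ be the probability that the rule selects from a heavy urn when it receives $k$ uniform distinct names, with a uniform set of $j$ positions heavy and the others light. These numbers do not depend on $p$, and they define an admissible polynomial $A_i$. The draws are distinct with probability at least $1-k^2/N$. So, on average over the instance, the probability of selecting from a heavy urn is within $k^2/N$ of $A_i(p)$.

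By assumption, that average is also within $\varepsilon$ of $\mathbb E f(\hat p)$, where $\hat p$ is the realized fraction of heavy urns. As $i\to\infty$, we have $\mathbb Ef(\hat p)\to f(p)$. Passing to a subsequence along which the coefficients converge, we obtain an admissible $A$ with

$$|A(p)-f(p)|\le\varepsilon\qquad(0\le p\le1).$$

We now regard $A$ and $f$ as functions of $\zeta$, and cancel the pole of $f$ with the factor $B(\zeta)=(\zeta-\rho)/(1-\rho\zeta)$. This factor has modulus $1$ on the unit circle and at most $1$ inside it. By (3),

$$fB=-\frac{M\rho\,(1-\zeta)^2}{(M-1)(1-\rho\zeta)^2}.$$

This function is holomorphic for $|\zeta|<1/\rho$. Its value at $\zeta=\rho$ is $-1/4$, because $(1+\rho)^2/\rho=2+2\cosh u=4M/(M-1)$. Hence $F=(A-f)B$ is holomorphic for $0<|\zeta|<1/\rho$, with $F(\rho)=1/4$ and $|F|\le\varepsilon$ on the unit circle.

Next we bound $F$ on the circle $|\zeta|=e^{-v}$, for $v>u$. The Bernstein coefficients of $A-\frac12$ have modulus at most $\frac12$, so (3) gives $|A-\frac12|\le\frac12\cosh^kv$. The function $(f-\frac12)B$ has modulus at most $\frac12$ on the unit circle, and hence throughout the disc. Therefore $|F|\le\cosh^kv$.

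The three-circles theorem, applied to the radii $e^{-v}<e^{-u}<1$, gives

$$\frac14\le\varepsilon^{1-u/v}(\cosh v)^{ku/v}.$$

Equivalently,

$$\varepsilon\ge4^{-v/(v-u)}\exp\Big(-k\,\frac{u\ln\cosh v}{v-u}\Big).$$

If $M\le9$, we let $v\to\infty$ and obtain $\rho^k/4$, which equals $e^{-\gamma k}/4$ by Lemma 1(a). If $M>9$, we take the minimizer $v_*$ of Lemma 1(b), for which $v_*/(v_*-u)\le2$. Finally, $\gamma\le8/M$ by Lemma 1(c). □

**Lemma 1.** *The exponent in (1) has the following properties.*

*(a) If $M\le9$, then $\theta=1$.*

*(b) If $M>9$, then $0<\theta<1$, and the infimum is attained at some $v_*\ge2u$.*

*(c) We have $\gamma\le8/M$ for all $M\ge2$, and $M\gamma\to8$ as $M\to\infty$.*

*Proof.* The ratio $\ln\cosh v/(v-u)$ tends to $\infty$ as $v\downarrow u$ and to $1$ as $v\to\infty$. Also, $\ln\cosh v-(v-\ln2)$ is positive and tends to $0$. If $M\le9$, then $u\ge\ln2$ and the ratio is always at least $1$. This proves (a).

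If $M>9$, then $u<\ln2$ and the ratio is below $1$ for large $v$. It therefore has a minimizer $v_*$, at which

$$(v_*-u)\tanh v_*=\ln\cosh v_*,\qquad \theta=\tanh v_*.$$

By concavity of $\tanh$, we have $\ln\cosh v=\int_0^v\tanh y\,dy\ge\frac v2\tanh v$. Hence $v_*-u\ge v_*/2$, which proves (b).

For (c), take $v=2u$ in (1) and put $y=1/M\le\frac12$. Then

$$e^\gamma\le\cosh2u=1+\frac{8y}{(1-y)^2}\le1+8y(1+2y)^2\le e^{8y}.$$

In the other direction, for $M>9$ we have $\gamma=u\tanh v_*\ge u\tanh2u$, and $u\sim2/\sqrt M$. □

## 6 A Matching Selection Rule

### 6.1 From Polynomials to Rules

Algorithm 1 handles urns of every size by marking them at random, so that they behave like a mixture of light and heavy urns.

**Algorithm 1** MarkAndSelect

> **Input:** Independent uniform urns $a_1,\dots,a_k$. An admissible polynomial $A$ with $\alpha_0=0$ and $\alpha_k=1$.
> **Output:** A ball from one of the urns.
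>
> 1. Mark each draw $m$ independently with probability $(w(a_m)-1)/(M-1)$.
> 2. Let $j$ be the number of marked draws.
> 3. With probability $\alpha_j$, choose a uniform marked draw. Otherwise, choose a uniform unmarked draw.
> 4. Return a uniform ball from the chosen urn.

The marks are independent, each with probability $p=(Z/N-1)/(M-1)$, so that $Z=N\mu$. If $p\in\{0,1\}$, all urns have the same size and the output is uniform. Suppose that $0<p<1$. Given all the marks, a marked draw equals a particular urn of size $w$ with probability $(w-1)/((M-1)Np)$. For an unmarked draw this probability is $(M-w)/((M-1)Nq)$. For a ball $s$ in that urn we obtain

$$Z\,P(s)=\frac{M(w-1)}{(M-1)w}\cdot\frac{A(p)}{f(p)}+\frac{M-w}{(M-1)w}\cdot\frac{1-A(p)}{1-f(p)}.$$

The two coefficients are nonnegative and sum to $1$. Define the *residual* $E$ by

$$f-A=\frac{(M-1)pq}{\mu}\,E. \tag{4}$$

Since $1-f=q/\mu$, we conclude that

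$$Z\,P(s)\ \text{ lies between }\ 1-\kappa qE(p)\ \text{ and }\ 1+(M-1)pE(p). \tag{5}$$

Rejection sampling gives a first example. Scan the draws in order, accepting a marked draw always and an unmarked draw with probability $1/M$. If the $h$th draw is reached, accept it regardless. Each earlier draw is rejected with probability $\kappa q=1-\mu/M$. The accepted draw is therefore marked with probability

$$A_0=f-(f-p)(\kappa q)^{h-1}. \tag{6}$$

Since $f-p=(M-1)pq/\mu$, the residual is $(\kappa q)^{h-1}$. On light and heavy urns, with $h=k$ and $p\to0$, the bias tends to $\kappa^k/(1-\kappa^k)$. Independent Metropolis–Hastings started at the first draw also satisfies (6) on these instances, because its chain on the two types has second eigenvalue $\kappa q$.

### 6.2 Analysis

We multiply the residual of a short rejection phase by a Chebyshev polynomial. The Chebyshev factor makes the error small, and the rejection phase leaves enough room to keep the coefficients in $[0,1]$.

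**Theorem 3.** *Let $k\ge40M$. For independent draws, and hence also for known size, there is a rule with worst-case bias at most $(k/M)^{34}e^{-\gamma k}$.*

*Proof.* Set

$$t=k/M,\qquad h=M\lceil4\ln t\rceil+1,\qquad n=k-h,\qquad d=\lfloor\theta n\rfloor .$$

Since $t\ge40$, we have $2M\le h\le M(4\ln t+2)<k$ and $\kappa^{h-1}\le t^{-4}$. Let $T_d$ be the Chebyshev polynomial of degree $d$, and define

$$Q(p)=\frac{T_d(1-2p)}{\cosh du},\qquad G=\frac{(M-1)p\,(1-Q)}{\mu},\qquad A=A_0+\kappa^{h-1}q^hG .$$

At the zero of $\mu$ we have $1-2p=\cosh u$, so $Q=1$ there. Thus $G$ is a polynomial of degree at most $d\le n$, with $G(0)=0$, and $A$ has degree at most $k$. By (4) and (6), the residual of $A$ is

$$E=(\kappa q)^{h-1}Q. \tag{7}$$

*Step 1: the coefficients of $G$.* For complex $p$, write $\lambda(p)=|p|+|q|=\cosh v$. By (3),

$$|T_d(1-2p)|=\tfrac12|\zeta^d+\zeta^{-d}|\le\cosh dv.$$

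If $v\le u$, then $|Q|\le1$. If $v>u$, the definition of $\theta$ gives

$$|Q|\le e^{d(v-u)}\le e^{n\theta(v-u)}\le\cosh^nv.$$

Hence $|Q|\le\lambda^n$ everywhere.

Since $G=(1-1/\mu)(1-Q)$, we get $|G|\le18t\lambda^n$ wherever $|\mu|\ge1/(8t)$. The remaining points form a disc of radius $1/(8t(M-1))\le1/(4k)$. The function $\lambda$ is $2$-Lipschitz and at least $1$, so it varies by a factor of at most $1+1/k$ on the closure of this disc. The maximum principle now gives $|G|\le18et\lambda^n\le50t\lambda^n$ on the whole plane. By Lemma 2 below, the Bernstein coefficients $g_j$ of $G$ of degree $n$ satisfy

$$g_0=0,\qquad |g_j|\le140\,t\sqrt j\quad(1\le j\le n). \tag{8}$$

*Step 2: $A$ is admissible.* Let $\pi_j(m)=\binom{k-m}{j}/\binom kj$. This is the probability that the first $m$ draws are unmarked, given that exactly $j$ of the $k$ draws are marked. Under the same conditioning, let $b_j$ be the probability that the rejection procedure accepts a marked draw. The $b_j$ are the Bernstein coefficients of $A_0$ of degree $k$. Those of $A$ are therefore

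$$\alpha_j=b_j+\kappa^{h-1}g_j\,\pi_j(h)\quad(j\le n),\qquad \alpha_j=b_j\quad(j>n).$$

In particular $\alpha_0=0$ and $\alpha_k=1$, and only $1\le j\le n$ needs to be checked.

With probability $1-\pi_j(M)\ge M/k$, one of the first $M$ draws is marked. The first such draw is then reached with probability at least $\kappa^{M-1}\ge1/e$. If instead the first $M$ draws are all unmarked, one of them is accepted with probability $1-\kappa^M\ge\frac12$. Hence

$$b_j\ge\frac1{et},\qquad 1-b_j\ge\frac{\pi_j(M)}2 . \tag{9}$$

We also have

$$\pi_j(h)\le\pi_j(2M)=\pi_j(M)\prod_{m=M}^{2M-1}\Big(1-\frac j{k-m}\Big)\le\pi_j(M)\,e^{-j/t}.$$

Using (8), the inequality $\sqrt j\,e^{-j/t}\le\frac12\sqrt t$, and $t\ge40$, we obtain

$$|\alpha_j-b_j|\le70\,t^{-5/2}\,\pi_j(M)\le\frac{\pi_j(M)}{et}.$$

By (9), this is at most $\min\{b_j,1-b_j\}$. So $\alpha_j\in[0,1]$, and $A$ can be used in Algorithm 1.

*Step 3: the bias.* Let $\eta=t^{-4}/\cosh du\le\frac12$. On $[0,1]$ we have $|Q|\le1/\cosh du$ and $(M-1)pq^{h-1}\le Mpe^{-Mp}\le1$. By (5) and (7), every ball satisfies $|ZP(s)-1|\le\eta$. The bias is thus at most $2\eta/(1-\eta)\le4\eta$.

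Since $\gamma\le8/M$ and $u<2$,

$$du\ge\gamma k-\gamma h-u\ge\gamma k-32\ln t-18.$$

It follows that $4\eta\le8e^{18}t^{28}e^{-\gamma k}\le t^{34}e^{-\gamma k}$. □

**Lemma 2.** *Let $G$ be a polynomial of degree at most $n$ with $|G(p)|\le C(|p|+|1-p|)^n$ for all complex $p$. Then its Bernstein coefficients of degree $n$ satisfy $|g_j|\le eC\sqrt j$ for $1\le j\le n$.*

*Proof.* The homogeneous polynomial

$$\sum_j g_j\binom nj y^jz^{n-j}=(y+z)^n\,G\Big(\frac y{y+z}\Big)$$

has modulus at most $C(|y|+|z|)^n$. By continuity, this also holds when $y+z=0$. Fixing $z=1-j/n$ and applying Cauchy's estimate on $|y|=j/n$ gives

$$|g_j|\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\le C.$$

Let $\phi(m)=m!\,e^m/m^m$, with $\phi(0)=1$. The factor multiplying $|g_j|$ equals $\phi(n)/(\phi(j)\phi(n-j))$. The sequence $\phi$ is increasing and $\phi(j)\le e\sqrt j$, so this factor is at least $1/(e\sqrt j)$. □

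### 6.3 Binary Branching

When $M=2$, the rejection phase can be omitted and the bounds agree up to a constant.

**Theorem 4.** *Let $M=2$ and $k\ge3$, so that $\rho=3-2\sqrt2$. For independent draws or known size, the optimal worst-case bias lies between $\rho^k/4$ and $24\rho^k$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, the expansion of the Poisson kernel gives, on $[0,1]$,

$$\frac1\mu=\frac1{\sqrt2}\Big(1+2\sum_{m\ge1}\rho^mT_m(1-2p)\Big).$$

Let $W$ be the truncation of this series at $m=n:=k-2$, and put $A=p+pqW$. Let $\omega_j$ be the Bernstein coefficients of $W$ of degree $n$. Then $\alpha_0=0$, $\alpha_k=1$, and

$$\alpha_{j+1}=\frac{j+1}k+\frac{(j+1)(k-j-1)}{k(k-1)}\,\omega_j\qquad(0\le j\le n).$$

So $A$ is admissible provided that $0\le\omega_j\le(n+1)/(j+1)$.

Each Bernstein coefficient of a product is an average of products of coefficients of the factors. Thus multiplying by $1-2p$, or raising the degree of the basis, does not increase the largest modulus of a coefficient. By the recurrence $T_{m+1}(x)=2xT_m(x)-T_{m-1}(x)$, the coefficients of $T_m(1-2p)$ are bounded by $\tau_m$, where $\tau_0=\tau_1=1$ and $\tau_{m+1}=2\tau_m+\tau_{m-1}$. We have

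$$2\sum_{m\ge2}\tau_m\rho^m=2\Big(\frac{1-\rho}{1-2\rho-\rho^2}-1-\rho\Big)<0.3 .$$

With $y=j/n$, it follows that $\sqrt2\,\omega_j$ is within $0.3$ of $1+2\rho(1-2y)$. In particular, $0<\sqrt2\,\omega_j\le1.65-0.68y$. Admissibility follows because $(j+1)/(n+1)\le(1+y)/2$ and $(1+y)(1.65-0.68y)/2\le1.31<\sqrt2$.

The residual is $E=1-\mu W$. Since $\mu\le2$ on $[0,1]$,

$$|E|\le\delta:=\frac{2\sqrt2\,\rho^{k-1}}{1-\rho}\le20\rho^k<0.11.$$

The two endpoints in (5) differ by at most $\delta$, and both are at least $1-\delta$. So the bias is at most $\delta/(1-\delta)\le24\rho^k$. □

With $k=100$ independent draws, this rule has bias below $10^{-75}$, while rejection sampling has worst-case bias of about $8\times10^{-31}$. Five independent draws already give a bias below $1\%$.

### 6.4 Complexity

By Lemma 1, $M\gamma$ lies between two positive absolute constants. Theorems 2 and 3 therefore determine the number of ancestors that must be expanded.

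**Corollary 1.** *For independent draws or known size, the least $k$ for which some rule has worst-case bias at most $\varepsilon$ is $(1+o(1))\,\gamma^{-1}\ln(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $M$. The same holds for total variation distance.*

For large $M$ this is about $\frac M8\ln(1/\varepsilon)$, compared with about $M\ln(1/\varepsilon)$ for rejection sampling. Table 1 lists some values of the rate.

| $M$ | 2 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|
| Rejection sampling, $1-1/M$ | 0.500 | 0.750 | 0.875 | 0.938 | 0.984 |
| Optimal rule, $e^{-\gamma}$ | **0.172** | **0.333** | **0.478** | **0.645** | **0.886** |
| Unconstrained polynomials, $\rho$ | 0.172 | 0.333 | 0.478 | 0.600 | 0.778 |

Table 1: Asymptotic reduction in worst-case error per draw, rounded to three decimals.

The threshold $M=9$ has a simple interpretation. The Bernstein coefficients of $T_k(1-2p)$ grow like $2^k$, and the normalization divides them by about $e^{uk}$. The full degree is usable when $e^u\ge2$, which means $M\le9$. Beyond that point, the construction lowers the degree to about $\theta k$, and Theorem 2 shows that the resulting loss is unavoidable.

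**Remark**: The calculation in Section 6.1 applies to independent draws from any proposal distribution with weights in $[1,M]$. One returns the chosen draw, and $ZP(s)$ becomes the density of the output relative to the reweighted target. The proof of Theorem 2 uses only the type of the selected urn. Theorems 2–4 therefore also hold for importance resampling with weights in a known interval $[1,M]$, when the weights are observed only at the $k$ proposals.

## 7 Conclusions

We determined how far the one-step guarantee of SearchTreeSampler can be improved. In its original setting, the optimal bias is $R(k,M)-1$, which is at least half of the bound in [1]. With independent draws or a known level size, the optimal bias decays exponentially at the rate (1). This rate equals that of unconstrained polynomial approximation exactly when $M\le9$.

Like Theorem 1 of [1], these results concern one output of one step whose input is uniform. They also require an answer within a fixed budget, since rejection sampling is exact if it may continue indefinitely. We make no claim about the full recursion. For the related problem of approximate counting with subtree or interval emptiness queries, exponential lower bounds are known [17, 18].

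## References

[1] S. Ermon, C. Gomes, and B. Selman. Uniform solution sampling using a constraint solver as an oracle. *UAI*, 2012. arXiv:1210.4861.

[2] D. B. Rubin. Using the SIR algorithm to simulate posterior distributions. *Bayesian Statistics 3*, 1988.

[3] Ø. Skare, E. Bølviken, and L. Holden. Improved sampling-importance resampling and reduced bias importance sampling. *Scandinavian Journal of Statistics*, 30, 2003.

[4] G. Cardoso, S. Samsonov, A. Thin, E. Moulines, and J. Olsson. BR-SNIS: Bias reduced self-normalized importance sampling. *NeurIPS*, 2022.

[5] J. S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6, 1996.

[6] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

[7] S. Shin, J. Pang, and K.-S. Jun. Uniform Race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

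[8] A. Kurennoy, R. Yarullin, and F. Reid. Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

[9] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

[10] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

[11] O. Holtz, F. Nazarov, and Y. Peres. New coins from old, smoothly. arXiv:0808.1936, 2008.

[12] J. Taylor. Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964, 2026.

[13] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3, 1961.

[14] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553, 2019.

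[15] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[16] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[17] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14, 1985.

[18] D. Ron and G. Tsur. The power of an example: Hidden set size approximation using group queries and conditional sampling. arXiv:1404.5568, 2014.
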